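# Learning from a Changing History: The Price of Mobile Byzantine Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worker momentum makes non-convex stochastic optimization robust to a $\delta$ fraction of Byzantine workers. It converges at the rate $\sqrt{\sigma^2(1/n+\delta)/T}$, provided the Byzantine set never changes. We remove this assumption and sharpen the rate. Our attacker may choose a new set in every round, and we count the number $N$ of times it breaks into a worker. For any fixed $\delta<1/2$, assuming only bounded variance, we achieve expected squared gradient norm
$$O\Big(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\sigma^2N}{nT}\Big).$$
The method runs in polynomial time, does not know $N$, and loses no logarithmic or dimension factor. The rate is minimax optimal for every $N$ once $\delta n\ge\log_2T$. We also treat noise with infinite variance.

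## 1 Introduction

> *"In the practical use of our intellect, forgetting is as important a function as recollecting."* – William James

A server that trains a model with untrusted workers has to distinguish lies from noise. Karimireddy, He and Jaggi (2021), henceforth KHJ, showed that this requires memory. Their main theorem combines worker momentum with a robust aggregator and gives a squared gradient norm of leading order
$$\sqrt{\frac{\sigma^2}{T}\Big(\frac1n+\delta\Big)}. \tag{1}$$
It assumes that the same workers are Byzantine throughout training. KHJ also showed that an attacker who moves freely can prevent convergence.

Long training runs fall between these extremes. Machines are compromised and repaired, and possibly none stays honest for the whole run. A worker's record then becomes misleading at times unknown to the server.

We determine the cost of this. Each break-in adds order $\sigma^2/(nT)$ to the error of attack-free SGD, whether the attacker stays for one round or for all of them.

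**Contributions.**

- We extend the main theorem of KHJ to arbitrarily changing Byzantine sets, and remove the term $\delta$ from (1). One algorithm handles every number of break-ins (Theorem 3).
- We prove a matching lower bound (Theorem 1 and Corollary 4).
- We construct an aggregator whose total squared error is linear in the number of steps plus the number of break-ins (Theorem 2).
- We find the cost of break-ins when the noise has only a $p$-th moment, $1<p<2$ (Theorem 5).

**Setup.** We keep the smoothness and noise assumptions of KHJ and strengthen the attacker.

**Definition 1 (Mobile $\delta$-robust optimization).** The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $f(x_0)-\inf f\le\Delta$. Each round $t=1,\dots,T$ proceeds as follows.

- The server broadcasts a point $x$, and each worker $i\in[n]$ draws one stochastic gradient $g_{i,t}$ there. Given the past, these are independent, have mean $\nabla f(x)$, and satisfy $\mathbb E\|g_{i,t}-\nabla f(x)\|^2\le\sigma^2$.
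- The attacker sees everything so far, including these gradients. It picks a set $\mathcal B_t$ with $|\mathcal B_t|\le\delta n$ and replaces the gradients of $\mathcal B_t$ by arbitrary vectors.
- The server receives the $n$ resulting messages.

With $\mathcal B_0=\emptyset$, the number of **break-ins** is $N=\sum_{t=1}^T|\mathcal B_t\setminus\mathcal B_{t-1}|$.

A fixed Byzantine set has $N\le\delta n$. Throughout, $L,\Delta,\sigma>0$, $\delta<1/2$, and
$$\gamma:=(1-2\delta)/4\in(0,1/4].$$
We write $\bar N$ for any upper bound on $\mathbb EN$. The server knows $L,\Delta,\sigma,\delta,T$, but not $\bar N$. For a nonnegative vector $a$, we write $|a|=\sum_ia_i$.

## 2 Related work

**Fixed attackers.** The rate (1) has been extended to heterogeneous data and to many aggregators (Allouah et al., 2023; Shi et al., 2025). Shi et al. prove it optimal for methods that see the messages only through a worst-case per-round robust aggregator. Our server is outside that class. Allen-Zhu et al. (2021) filter workers using their history and obtain the factor $1/n+\delta^2$ under almost surely bounded noise. In all these bounds, the leading term stops improving with $n$ when $\delta$ is constant.

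**Moving attackers.** The closest result is due to Dorfman, Yehya and Levy (2024). For noise bounded almost surely by $\mathcal V$, they obtain
$$\tilde O\Big(\mathcal V\sqrt{L\Delta(\delta+1/n)/T}+\mathcal V^2(\delta+1/n)\,S/T\Big),$$
where $S$ counts the iterations during which identities change. We need only bounded variance, remove the logarithms, and remove the summand $\delta$ from the first term. We also charge per worker rather than per iteration. For example, suppose one attacker moves in every round. Their second term is then of order $\delta\mathcal V^2$, while ours is of order $\sigma^2/n$ for $T\ge n$.

**Online robust estimation.** Kane, Diakonikolas, Xiao and Liu (2024) apply the spectral filter (Diakonikolas et al., 2017) to each user's concatenated history, and propose federated learning as an application. We take this idea from them. For i.i.d. histories with bounded covariance and a fixed corrupted set, they obtain total $\ell_2$ error $O(\sqrt\delta\log T)$ with polynomially many users. In our problem the corrupted set moves, $n$ is arbitrary, and the histories are coupled through the iterates.

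**Other tools.** Our choice of weights is a form of the completion argument of Parrott (1978). Nested clipping follows the adaptation method of Lepski (1990). Dorfman et al. also compare robust estimates across dyadic batch sizes. Lemma 2 uses the Gaussian rounding of Nesterov (1998), and is in the spirit of random matrix regularization by Grothendieck–Pietsch factorization (Le, Levina and Vershynin, 2017). For heavy tails we use the usual estimates for clipping (Zhang et al., 2020) and normalized descent (Cutkosky and Mehta, 2020).

## 3 Necessity of paying for break-ins

A rare, large gradient looks like a break-in that lasts one round. KHJ use this observation against permutation-invariant methods. By tuning the frequency of the large gradients to the attacker's budget, we obtain a bound for all methods.

For $p\in(1,2]$, put $q=p/(p-1)$. By **$p$-noise** we mean Definition 1 with the variance bound replaced by $\mathbb E\|g_{i,t}-\nabla f(x)\|^p\le\sigma^p$.

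**Theorem 1 (Cost of break-ins).** Let $F=\lfloor\delta n\rfloor\ge1$, $\bar N\ge1$, and $N'=\min\{\bar N,\,FT^{F/(F+1)}\}$. For every randomized algorithm, there are a one-dimensional quadratic problem with $p$-noise and an attacker with $N\le\bar N$ for which the output $\hat x$ satisfies
$$\mathbb E|f'(\hat x)|\ge\frac1{16}\min\Big\{\sqrt{L\Delta},\ \sigma\Big(\frac{N'}{nT}\Big)^{1/q}\Big\}.$$

The attacker only tampers with gradient evaluations. Computation at the workers, such as momentum, therefore cannot avoid this bound.

## 4 Robust aggregation with forgetting

We group rounds into **steps** of $b=2^h$ rounds. Within step $k$, all uncorrupted vectors have the same mean $\mu_k$, which the server must estimate.

### 4.1 Anatomy of the aggregator

Set
$$s^2=\frac{\sigma^2}{b},\qquad \nu=64ns^2,\qquad \lambda=\frac{5\nu}{\gamma^2},\qquad r_\ell=\frac{6\sigma}{\gamma}\,2^{-\ell/2}.$$
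The server stores trust weights $a\in[0,1]^n$ and a matrix $Y$ whose $i$-th row lists the past residuals of worker $i$. For $z\in\mathbb R^n$ supported on $\{i:a_i>0\}$, define the **slack**
$$Q(z)=\lambda\sum_{i:a_i>0}\frac{z_i^2}{a_i}-\frac\lambda n(\mathbf 1^\top z)^2-\|Y^\top z\|^2 .$$
We will keep $Q$ nonnegative. This limits the residual that any group of trusted workers can accumulate.

We also need estimates that survive many break-ins within one step. At level $\ell\in\{0,\dots,h\}$, split the step into consecutive blocks of $2^\ell$ rounds. A **cell** is a pair of a worker and a block, and its value is that worker's average message over the block. There are $M_\ell=nb2^{-\ell}$ cells. A **medoid** of a list of points is a member of the list that minimizes the sum of distances to the others.

**Algorithm 1 (Aggregation with forgetting).** Start with $a=\mathbf 1$ and $Y$ empty. Break all ties by a fixed rule. In step $k$:

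1. **Collect.** Let row $i$ of $X\in\mathbb R^{n\times d}$ be the average message of worker $i$. Let $W=[\,Y\ \ X\,]$, with rows $W_i$.
2. **Filter.** While $|a|\ge n/2$ and $\sum_ia_i(W_i-\bar W)(W_i-\bar W)^\top$ has an eigenvalue above $\lambda$, where $\bar W=\sum_ia_iW_i/|a|$:
   - take a top unit eigenvector $v$, and a median $m$ of all $n$ numbers $\langle v,W_i\rangle$;
   - put $\kappa_i=(\langle v,W_i\rangle-m)^2$ and update $a_i\leftarrow a_i\big(1-\kappa_i/\max_{j:a_j>0}\kappa_j\big)$.
3. **Estimate or forget.**
   - If $|a|\ge n/2$, let $w$ minimize $Q$ subject to $\mathbf 1^\top w=1$. Put $u_k=X^\top w$ and append the columns $X-\mathbf 1u_k^\top$ to $Y$.
   - Otherwise **reset**: put $u_k=0$ and $a=\mathbf 1$, and empty $Y$.
4. **Clip.** Let $y_\ell$ be a medoid of the level-$\ell$ cell values. Let $\Pi_\ell$ project onto the ball with center $y_\ell$ and radius $2r_\ell$. Output $\hat\mu_k=\Pi_0\Pi_1\cdots\Pi_h(u_k)$.

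**Remark (Implementation).** Workers keep no state, so a repaired worker can resume at once. The server needs $Y$ only through the $n\times n$ matrix $YY^\top$. Every filter pass zeroes a weight, so there are at most $n$ passes between resets. The weights $w$ solve a linear system and may be negative. With exact linear algebra, a step costs $\mathrm{poly}(n,b)\cdot d$ operations.

### 4.2 Cumulative error

**Theorem 2 (Robustness of Algorithm 1).** Consider $K$ steps adapted to a filtration $(\mathcal F_k)$. Suppose that, given $\mathcal F_{k-1}$, the $nb$ vectors of step $k$ before corruption are independent, with common mean $\mu_k$ and variance at most $\sigma^2$. Against any attacker as in Definition 1,
$$\mathbb E\sum_{k=1}^K\|\hat\mu_k-\mu_k\|^2\le C\,\frac{\sigma^2}{nb}\,(K+\bar N),\qquad C:=4500\,\gamma^{-4}.$$

Plain averaging without attackers has error $\sigma^2/(nb)$ per step. A break-in therefore costs about as much as one extra step.

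*Proof sketch.* We assign each time interval a load, equal to its number of break-ins plus a potential that measures unusual noise. The expected total load is at most $K+\bar N$. In the analysis, we cut time whenever the load exceeds $\gamma n$.

Between cuts, a majority of the workers are honest and have well-behaved noise. Hence the filter resets at most once per cut. Nonnegativity of $Q$ bounds the total error between consecutive cuts or resets by $O(s^2)$, regardless of the length of the interval. Clipping handles the steps at which cuts and resets occur. Appendix B gives the full proof.

## 5 Robust optimization against mobile attackers

### 5.1 Rate of convergence

**Algorithm 2.** Let $b$ be the largest power of two not exceeding $\max\{1,\sqrt{C\sigma^2T/(nL\Delta)}\}$. If $b>T$, return $x_0$. Otherwise let $K=\lfloor T/b\rfloor$. In step $k\le K$, broadcast $x_{k-1}$ for $b$ rounds, run Algorithm 1, and set
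$$x_k=x_{k-1}-\hat\mu_k/L .$$
Return a uniformly random point $\hat x$ among $x_0,\dots,x_{K-1}$.

**Theorem 3 (SGD with mobile Byzantine workers).** For every problem and attacker in Definition 1, Algorithm 2 satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta}{T}+6\sqrt{\frac{CL\Delta\sigma^2}{nT}}+\frac{2C\sigma^2\bar N}{nT}.$$

**Remark (Reading the rate).** Keep $\delta$ bounded away from $1/2$.

- If the attacker picks a new set every $\tau\le T$ rounds, the last term is $O(\delta\sigma^2/\tau)$.
- At $\tau=T$, the setting of KHJ, the bound is $O\big(L\Delta/T+\sqrt{L\Delta\sigma^2/(nT)}+\delta\sigma^2/T\big)$. Its leading term improves (1) by a factor of order $\sqrt{1+\delta n}$.
- At $\tau=1$, the floor $\delta\sigma^2$ matches the impossibility result of KHJ.
- The attack-free rate survives $\bar N\lesssim\sqrt{nTL\Delta}/\sigma$ break-ins. In a long run, this allows every worker to be compromised many times.

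**Corollary 4 (Minimax rate).** Let $\delta$ be bounded away from $1/2$, let $F=\lfloor\delta n\rfloor\ge1$, and let $1\le\bar N\le2FT^{F/(F+1)}$. Over all dimensions, the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ is
$$\Theta\Big(\min\Big\{L\Delta,\ \frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\sigma^2\bar N}{nT}\Big\}\Big).$$
If $\delta n\ge\log_2T$, this covers every budget up to the largest possible one, $\bar N=FT$.

The lower bound of KHJ has a similar requirement, namely $\delta n\ge4(1+\log T)$.

### 5.2 Convergence with infinite variance

Under heavy tails, the best clipping radius depends on the unknown $\bar N$. We run one copy of Algorithm 1 for each radius on a geometric grid, and combine the copies by nested clipping.

**Theorem 5 (Heavy tails).** Under $p$-noise with $1<p<2$, a polynomial-time algorithm that knows $p$ but not $\bar N$ achieves
$$\mathbb E\|\nabla f(\hat x)\|\le C_{p,\gamma}\Big[\sqrt{\frac{L\Delta}{T}}+\Big(\frac{L\Delta\sigma^q}{nT}\Big)^{\frac1{q+2}}+\sigma\Big(\frac{\bar N}{nT}\Big)^{\frac1q}\Big],$$
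where $C_{p,\gamma}$ depends only on $p$ and $\gamma$.

The last term matches Theorem 1 over the range of budgets in Corollary 4. The middle term matches the attack-free lower bound for zero-respecting methods with $nT$ samples (Liu and Zhou, 2025, Theorem 3.3).

## 6 Conclusion

Learning from history does not require any worker to be permanently honest. With an honest majority in each round, the cost of Byzantine workers is additive and proportional to the number of break-ins.

Our results are theoretical. We have not optimized the constants or their dependence on $1-2\delta$, and our server does more work than centered clipping. We do not claim optimality when $\delta n<\log_2T$ and $\bar N$ exceeds the range in Corollary 4.

# Appendix

## A Proof of Theorem 1 (Cost of break-ins)

Take $x_0=0$. Set $\rho=N'/(8nT)$ and $\epsilon=\min\{\sqrt{L\Delta},\,\sigma\rho^{1/q}/2\}$. Let $\theta_{i,t}$ be independent Bernoulli($\rho$) variables.

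Let $\mathcal E$ be the event that $\sum_{i,t}\theta_{i,t}\le\bar N$ and that $\sum_i\theta_{i,t}\le F$ for every $t$. By Markov's inequality, the first condition fails with probability at most $1/8$. Since $n\rho\le FT^{-1/(F+1)}/8$, the second fails with probability at most
$$T\binom n{F+1}\rho^{F+1}\le T\Big(\frac{en\rho}{F+1}\Big)^{F+1}\le(e/8)^{F+1}<\frac18 .$$
Thus $\Pr(\mathcal E)\ge3/4$.

*First problem.* Let $f_1(x)=Lx^2/2-\epsilon x$ and $g_{i,t}=Lx-\epsilon\theta_{i,t}/\rho$, with no attacker. The initial gap is $\epsilon^2/(2L)\le\Delta$. The gradients are unbiased, and their $p$-th central moment is at most $2\rho(\epsilon/\rho)^p\le\sigma^p$.

*Second problem.* Let $f_2(x)=Lx^2/2$, with exact gradients. The attacker draws all the $\theta_{i,t}$ in advance. On $\mathcal E$, it takes $\mathcal B_t=\{i:\theta_{i,t}=1\}$ and sends $Lx-\epsilon/\rho$ from those workers. Otherwise it does nothing. In both cases $|\mathcal B_t|\le\delta n$ and $N\le\bar N$.

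Couple the two runs using the same $\theta$ and the same randomness for the algorithm. On $\mathcal E$ they have the same output. Since $|f_1'(x)|+|f_2'(x)|\ge\epsilon$ for all $x$, one of the problems has $\mathbb E|f'(\hat x)|\ge3\epsilon/8$. Finally, $q\ge2$ gives $\frac38\cdot\frac12\cdot8^{-1/q}\ge\frac1{16}$. ∎

## B Proof of Theorem 2 (Robustness of Algorithm 1)

### B.1 A potential for the noise

**Lemma 1.** Let $\zeta_1,\dots,\zeta_M$ be independent centered random vectors with $\sum_i\mathbb E\|\zeta_i\|^2\le V$. Let $\varphi(\zeta_1,\dots,\zeta_M)\ge0$ be 1-Lipschitz in each argument, with $\Pr(\varphi>0)\le1/2$. Then $\mathbb E\varphi^2\le2V$.

*Proof.* The Efron–Stein inequality gives $\operatorname{Var}\varphi\le\frac12\sum_i\mathbb E\|\zeta_i-\zeta_i'\|^2\le V$, where the $\zeta_i'$ are independent copies. Cauchy–Schwarz gives $(\mathbb E\varphi)^2\le\frac12\mathbb E\varphi^2$. Adding the two bounds proves the claim. ∎

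For an $n\times n$ matrix $G\succeq0$, define
$$\Psi(G)=2\log\mathbb E_\varepsilon\exp(\varepsilon^\top G\varepsilon/\nu),\qquad \varepsilon\text{ uniform on }\{\pm1\}^n .$$
This function is monotone in $G$, and $\Psi(0)=0$. The next lemma shows that it bounds the number of workers with unusual noise.

**Lemma 2.** There is a set $U_0\subseteq[n]$ with $|U_0^c|\le\Psi(G)$ on which the principal submatrix of $G$ is at most $4\nu I$. Moreover, $y^\top Gy\le2\nu(|y|+\Psi(G))$ for all $y\in[0,1]^n$.

*Proof.* Let $P\succ0$ have unit diagonal, and let $z\sim\mathcal N(0,P)$. The vector $\operatorname{sign}(z)$ has second moment matrix $\frac2\pi\arcsin[P]$, with $\arcsin$ applied entrywise. The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives $\frac2\pi\arcsin[P]\succeq P/2$.

The KL divergence of $\mathcal N(0,P)$ from $\mathcal N(0,I)$ is $-\frac12\log\det P$. Apply the Gibbs inequality $\log\mathbb E_{\mathcal N(0,I)}e^{\psi}\ge\mathbb E_{\mathcal N(0,P)}\psi-\mathrm{KL}$ to $\psi(z)=\operatorname{sign}(z)^\top G\operatorname{sign}(z)/\nu$. This yields
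$$\Psi(G)\ge\langle P,G\rangle/\nu+\log\det P .$$

The set of correlation matrices is compact, and the right side tends to $-\infty$ at the singular ones. So it has a maximizer $P\succ0$. Stationarity in the off-diagonal entries says that $D:=G/\nu+P^{-1}$ is diagonal. Consequently
$$G\preceq\nu D,\qquad \langle P,G\rangle/\nu=\operatorname{tr}D-n,\qquad \log\det P\ge-\log\det D,$$
where the last inequality uses $P^{-1}\preceq D$. With $\phi(x)=x-1-\log x\ge0$, we get $\sum_i\phi(D_{ii})\le\Psi(G)$.

Since $x\ge2\log x$, we have $x\le2+2\phi(x)$. In particular $\phi(x)>1$ for $x>4$, so $U_0=\{i:D_{ii}\le4\}$ has the stated properties. Also, $y^\top Gy\le\nu\sum_iy_iD_{ii}\le2\nu(|y|+\Psi(G))$. ∎

**Lemma 3.** Let $\Xi\in\mathbb R^{n\times d}$ have independent centered rows, each of variance at most $s^2$. For every fixed $G\succeq0$,
$$\mathbb E\,\Psi(G+\Xi\Xi^\top)\le\Psi(G)+1 .$$

*Proof.* Let $\pi(\varepsilon)\propto\exp(\varepsilon^\top G\varepsilon/\nu)$. The increment of $\Psi$ equals
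$$\Gamma(\Xi)=2\log\mathbb E_{\varepsilon\sim\pi}\exp(\|\Xi^\top\varepsilon\|^2/\nu),$$
which is convex in $\Xi$. Hence $\mathbb E\Gamma(\Xi)\le\mathbb E\Gamma(\Xi-\Xi')$ for an independent copy $\Xi'$.

The rows $\zeta_i$ of $\Xi-\Xi'$ are independent and symmetric. We may therefore replace them by $\omega_i\zeta_i$, with independent uniform signs $\omega_i$. They satisfy $\sum_i\mathbb E\|\zeta_i\|^2\le V:=2ns^2=\nu/32$. Define
$$\varphi=\min\Big\{\sum_i\|\zeta_i-\chi_i\|:\ \sum_i\|\chi_i\|^2\le2V\Big\}.$$
This is 1-Lipschitz in each $\zeta_i$, and Markov's inequality gives $\Pr(\varphi>0)\le1/2$. By Lemma 1, $\mathbb E\varphi^2\le2V$.

Fix $\zeta$ and a minimizer $\chi$. For all signs,
$$\Big\|\sum_i\varepsilon_i\omega_i\zeta_i\Big\|^2\le2\varphi^2+2\Big\|\sum_i\varepsilon_i\omega_i\chi_i\Big\|^2 .$$
For each $\varepsilon$, the signs $\varepsilon_i\omega_i$ are independent and uniform. Jensen's inequality thus gives
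$$\mathbb E_\omega\Gamma\le\frac{4\varphi^2}\nu+2\log\mathbb E_\omega\exp\Big(\frac2\nu\Big\|\sum_i\omega_i\chi_i\Big\|^2\Big).$$

Let $g\sim\mathcal N(0,I_d)$ and $A=\frac4\nu\sum_i\chi_i\chi_i^\top$, so that $\operatorname{tr}A\le1/4$. The last expectation equals
$$\mathbb E_g\prod_i\cosh\Big(\frac{2\langle g,\chi_i\rangle}{\sqrt\nu}\Big)\le\mathbb E_g\,e^{g^\top Ag/2}=\det(I-A)^{-1/2}\le(3/4)^{-1/2}.$$
Therefore $\mathbb E\Gamma\le8V/\nu+\log(4/3)<1$. ∎

### B.2 The slack and the filter

**Lemma 4.** Throughout Algorithm 1, $Q(z)\ge0$ for every $z$ supported on $\{i:a_i>0\}$. In particular, the minimizer $w$ exists.

*Proof.* At the start and after each reset, this is the Cauchy–Schwarz inequality. Decreasing $a$ preserves it. It remains to check the update of $Y$. A nonnegative quadratic form attains its minimum on an affine subspace, so $w$ exists at that point.

Let $z_0$ be supported on $\{i:a_i>0\}$ with $\mathbf 1^\top z_0=0$. The filter has stopped with $|a|\ge n/2$, so every unit vector $v$ satisfies
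$$\langle v,W^\top z_0\rangle^2=\Big(\sum_iz_{0,i}\langle v,W_i-\bar W\rangle\Big)^2\le\lambda\sum_{i:a_i>0}\frac{z_{0,i}^2}{a_i}.$$
Since $\|W^\top z_0\|^2=\|Y^\top z_0\|^2+\|X^\top z_0\|^2$, this gives $\|X^\top z_0\|^2\le Q(z_0)$.

Write a general $z$ as $\alpha w+z_0$ with $\alpha=\mathbf 1^\top z$. By optimality of $w$, the cross term in $Q$ vanishes. Hence
$$Q(z)=\alpha^2Q(w)+Q(z_0)\ge\|X^\top z_0\|^2=\|(X-\mathbf 1u_k^\top)^\top z\|^2 .$$
The right side is exactly the amount by which the update reduces $Q(z)$. ∎

Let row $i$ of $\Xi_k$ be the average of worker $i$'s vectors in step $k$ *before corruption*, minus $\mu_k$. For an interval $I$ of steps, put $G_I=\sum_{k\in I}\Xi_k\Xi_k^\top$. Call $U\subseteq[n]$ a **witness** for $I$ if:

- $|U^c|\le(1/2-\gamma)n$;
- no member of $U$ is corrupted during $I$;
- the principal submatrix of $G_I$ on $U$ is at most $4\nu I$.

A witness for $I$ is also a witness for every subinterval of $I$.

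**Lemma 5.** Suppose $I$ has a witness $U$, and the algorithm enters $I$ in its initial state. Then $n-|a|\le|U^c|/(1-2\gamma)\le n/2$ throughout $I$. In particular, no reset occurs in $I$.

*Proof.* Consider any filter pass in $I$ before a first reset. For $i\in U$, the row $W_i$ is a common vector plus the concatenation of the $i$-th rows of the matrices $\Xi_k$ seen so far in $I$. So there is a number $m^\star$ with
$$\sum_{i\in U}(\langle v,W_i\rangle-m^\star)^2\le4\nu .$$
At least $\gamma n$ members of $U$ lie weakly on each side of the median $m$. Hence $(m-m^\star)^2\le4\nu/(\gamma n)$, and
$$\sum_{i\in U}a_i\kappa_i\le8\nu+8\nu/\gamma\le10\nu/\gamma=2\gamma\lambda .$$
On the other hand, $\sum_ia_i\kappa_i>\lambda$, because the weighted mean minimizes the weighted sum of squared deviations.

So at most a $2\gamma$ fraction of the weight removed in each pass comes from $U$. The total weight removed from $U^c$ is at most $|U^c|$. After each pass we therefore have $n-|a|\le|U^c|+2\gamma(n-|a|)$, which is the claim. ∎

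### B.3 Nested clipping

**Lemma 6.** Suppose at most $(1/2-\gamma)M$ of the points $c_1,\dots,c_M$ are marked dirty. Let $S$ be the sum of the distances from the other points to $\mu$. Then every medoid $y$ satisfies $\|y-\mu\|\le2S/(\gamma M)$.

*Proof.* We follow the usual argument for the geometric median. Let $\Phi(x)=\sum_j\|x-c_j\|$. A clean point contributes at least $\|y-\mu\|-2\|c_j-\mu\|$ to $\Phi(y)-\Phi(\mu)$. A dirty point contributes at least $-\|y-\mu\|$. Thus
$$\Phi(y)-\Phi(\mu)\ge2\gamma M\|y-\mu\|-2S .$$
Some clean point $c$ lies within $2S/M$ of $\mu$, so $\Phi(y)\le\Phi(c)\le\Phi(\mu)+2S$. Combining the two bounds proves the claim. ∎

**Lemma 7.** For arbitrary centers $y_\ell$ and numbers $r_\ell>0$, let $\Pi_\ell$ project onto the ball with center $y_\ell$ and radius $2r_\ell$. Let $\hat\mu=\Pi_0\cdots\Pi_h(u)$. Suppose $Z\ge0$ and $\|y_\ell-\mu\|\le r_\ell+Z$ for all $\ell\le j$. Then
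$$\|\hat\mu-\mu\|\le4\max\{r_j,Z\}.$$
If $j=h$, then also $\|\hat\mu-\mu\|\le\max\{\|u-\mu\|,4Z\}$.

*Proof.* For $\ell\le j$ and any $x$, we have $\|\Pi_\ell x-\mu\|\le3r_\ell+Z$. If $r_\ell<Z$, this is at most $4Z$. If $r_\ell\ge Z$, the ball contains $\mu$, so $\|\Pi_\ell x-\mu\|\le\|x-\mu\|$. In either case,
$$\|\Pi_\ell x-\mu\|\le\max\{\|x-\mu\|,4Z\}.$$
For the first claim, use the bound $3r_j+Z$ at level $j$ and this display at the lower levels. For the second, use the display at every level. ∎

Let $N_k$ be the number of break-ins during step $k$.

**Lemma 8.** There are variables $Z_k\ge0$ with $\mathbb EZ_k^2\le8s^2/(\gamma^2n)$ such that
$$\|\hat\mu_k-\mu_k\|^2\le\frac{576s^2}{\gamma^2}\Big(1+\frac{2N_k}{\gamma n}\Big)+16Z_k^2 . \tag{2}$$
If $N_k\le\gamma n$, then also
$$\|\hat\mu_k-\mu_k\|^2\le\|u_k-\mu_k\|^2+16Z_k^2 . \tag{3}$$

*Proof.* Condition on $\mathcal F_{k-1}$. Let $A_\ell$ be the average distance from $\mu_k$ of the level-$\ell$ cell values before corruption. Then $\mathbb EA_\ell\le\sigma2^{-\ell/2}$ and $\operatorname{Var}A_\ell\le\sigma^22^{-\ell}/M_\ell$. Put
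$$H=\max_\ell\,(A_\ell-3\sigma2^{-\ell/2})_+ .$$
Chebyshev's inequality gives $\Pr(H>0)\le\sum_\ell1/(4M_\ell)\le1/2$. The function $nbH$ is 1-Lipschitz in each of the $nb$ noise vectors. Lemma 1 therefore gives $\mathbb EH^2\le2s^2/n$. Set $Z_k=2H/\gamma$.

Call a cell dirty if its worker is corrupted at some time in its block. Such a worker is either corrupted in the block's first round or broken into later in the block. So level $\ell$ has at most $\delta M_\ell+N_k$ dirty cells. Level $0$ has at most $\delta M_0$.

Let $j$ be the largest level with $N_k\le\gamma M_j$, or $j=0$ if there is none. Since $\delta=1/2-2\gamma$, Lemma 6 applies at every level $\ell\le j$. It gives
$$\|y_\ell-\mu_k\|\le2A_\ell/\gamma\le r_\ell+Z_k .$$
Either $j=h$ or $N_k>\gamma M_{j+1}$. In both cases $2^{-j}\le b^{-1}(1+2N_k/(\gamma n))$, so Lemma 7 gives (2). If $N_k\le\gamma n$, then $j=h$ and Lemma 7 gives (3). ∎

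### B.4 Putting the steps together

**Cutting time.** Define the **load** of an interval $I$ as $\Psi(G_I)+\sum_{k\in I}N_k$. Scan the steps in order. Let $I_k^-$ consist of the steps before $k$ that come after the most recent cut, or of all steps before $k$ if there has been no cut. Declare $k$ a **cut** if the load of $I_k^-\cup\{k\}$ exceeds $\gamma n$. Let $J$ be the number of cuts, and put
$$\Lambda=\sum_{k=1}^K\Big[\Psi(G_{I_k^-}+\Xi_k\Xi_k^\top)-\Psi(G_{I_k^-})+N_k\Big].$$
The increments of $\Psi$ are nonnegative and telescope between cuts. The matrix $G_{I_k^-}$ is $\mathcal F_{k-1}$-measurable, so Lemma 3 applies conditionally. Hence
$$J\le\frac{\Lambda}{\gamma n},\qquad \sum_kN_k\le\Lambda,\qquad \mathbb E\Lambda\le K+\bar N . \tag{4}$$

**Witnesses.** A maximal interval $I$ without cuts has load at most $\gamma n$. At most $\delta n+\sum_{k\in I}N_k$ workers are corrupted during $I$. Remove them from the set that Lemma 2 provides for $G_I$. The resulting set $U$ has $|U^c|\le\delta n+\gamma n=(1/2-\gamma)n$, so it is a witness for $I$.

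If $J=0$, then $I=[K]$ and every corrupted worker is counted by a break-in. In that case $|U^c|\le\Lambda\le\gamma n$.

**Resets.** Consider an interval that starts at step 1 or just after a reset, and ends with the next reset. By Lemma 5 it has no witness, so it contains a cut. These intervals are disjoint, so there are at most $J$ resets.

Call a step **exceptional** if it is a cut or a reset, and **regular** otherwise. There are at most $2J$ exceptional steps. The regular steps form at most $2J+1$ maximal intervals, and each regular step has $N_k\le\gamma n$.

**Regular steps.** Let $R$ be one of these intervals. Let $U$ be the witness of the maximal cut-free interval containing it. Take $a$ and $Y$ at the end of $R$. Put $z_i=a_i$ for $i\in U$ and $z_i=0$ otherwise. Since $|a|\ge n/2$, we have $|z|\ge\gamma n$.

No reset occurs in $R$, so $Y$ contains the residuals of every step $k\in R$. The corresponding block of $Y^\top z$ is $|z|(\mu_k-u_k)+\Xi_k^\top z$. Lemma 4 gives $\|Y^\top z\|^2\le\lambda|z|(1-|z|/n)$. Therefore
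$$|z|^2\sum_{k\in R}\|u_k-\mu_k\|^2\le2\lambda|z|\Big(1-\frac{|z|}n\Big)+2z^\top G_Rz . \tag{5}$$

*Case $J\ge1$.* We have $z^\top G_Rz\le4\nu|z|\le\lambda|z|$. By (5), each interval $R$ contributes at most $4\lambda/(\gamma n)$. There are at most $3J$ intervals, so by (4) their total is at most $12\lambda\Lambda/(\gamma n)^2$.

*Case $J=0$.* Here $R=[K]$. Lemma 5 gives $n-|z|\le|U^c|+(n-|a|)\le3\Lambda$. Since $\Lambda\le\gamma n\le n/4$, we get $|z|\ge n/4$. Applying Lemma 2 with $y=\mathbf 1-z$ yields
$$z^\top G_Rz\le2\,\mathbf 1^\top G_R\mathbf 1+2y^\top G_Ry\le2\,\mathbf 1^\top G_R\mathbf 1+16\nu\Lambda .$$
As $32\nu\le\lambda$, the right side of (5) is at most $7\lambda\Lambda+4\,\mathbf 1^\top G_R\mathbf 1$. The total error is thus at most $(112\lambda\Lambda+64\,\mathbf 1^\top G_R\mathbf 1)/n^2$.

Since $112\le12/\gamma^2$ and $\lambda=320ns^2/\gamma^2$, both cases give
$$\sum_{k\text{ regular}}\|u_k-\mu_k\|^2\le\frac{3840s^2\Lambda}{\gamma^4n}+\frac{64}{n^2}\,\mathbf 1^\top G_{[K]}\mathbf 1 . \tag{6}$$
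Conditional independence of the rows of each $\Xi_k$ gives $\mathbb E\,\mathbf 1^\top G_{[K]}\mathbf 1\le Kns^2$.

**All steps.** By (4), the sum of $1+2N_k/(\gamma n)$ over the exceptional steps is at most $4\Lambda/(\gamma n)$. Use (2) on those steps, and (3) with (6) on the regular ones. Taking expectations,
$$\mathbb E\sum_k\|\hat\mu_k-\mu_k\|^2\le\frac{s^2}n\Big[\Big(\frac{3840}{\gamma^4}+\frac{2304}{\gamma^3}\Big)(K+\bar N)+\Big(64+\frac{128}{\gamma^2}\Big)K\Big].$$
Since $\gamma\le1/4$, this is at most $4500\gamma^{-4}s^2(K+\bar N)/n$. ∎

## C Proofs of Theorem 3 and Corollary 4 (Convergence)

**Proof of Theorem 3.** Let $b_\star=\sqrt{C\sigma^2T/(nL\Delta)}$, so that $b_\star/2\le b\le1+b_\star$. If $b>T$, smoothness gives $\|\nabla f(x_0)\|^2\le2L\Delta\le2L\Delta(1+b_\star)/T$, which is within the claimed bound.

Otherwise $K\ge T/(2b)$. With $\mu_k=\nabla f(x_{k-1})$, smoothness gives
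$$f(x_k)\le f(x_{k-1})-\frac{\langle\mu_k,\hat\mu_k\rangle}L+\frac{\|\hat\mu_k\|^2}{2L}=f(x_{k-1})-\frac{\|\mu_k\|^2}{2L}+\frac{\|\hat\mu_k-\mu_k\|^2}{2L}.$$
Summing over $k$ and applying Theorem 2,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}K+\frac{C\sigma^2}{nb}\Big(1+\frac{\bar N}K\Big)\le\frac{4L\Delta b}T+\frac{C\sigma^2}{nb}+\frac{2C\sigma^2\bar N}{nT}.$$
Substituting the bounds on $b$ completes the proof. ∎

**Proof of Corollary 4.** For the upper bound, take the better of Algorithm 2 and returning $x_0$.

For the lower bound we use two published results. Both hold for randomized algorithms in sufficiently high dimension and for $\epsilon\le c'\sqrt{L\Delta}$, where $c,c'>0$ are universal constants.

- Reaching $\mathbb E\|\nabla f\|\le\epsilon$ requires $cL\Delta/\epsilon^2$ exact gradients (Carmon et al., 2020).
- Reaching $\mathbb E\|\nabla f\|\le\epsilon$ requires $cL\Delta\sigma^2/\epsilon^4$ stochastic gradients of variance at most $\sigma^2$ (Arjevani et al., 2023, Theorem 3).

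An algorithm in Definition 1 queries $T$ points and uses $nT$ stochastic gradients. By Jensen's inequality, its worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$ is therefore $\Omega(L\Delta/T)$ and $\Omega(\min\{L\Delta,\sqrt{L\Delta\sigma^2/(nT)}\})$. Theorem 1 with $p=2$ and $N'\ge\bar N/2$ gives $\Omega(\min\{L\Delta,\sigma^2\bar N/(nT)\})$. The largest of these three bounds has the stated order.

Finally, $\delta n\ge\log_2T$ implies $T^{1/(F+1)}\le2$, and hence $FT\le2FT^{F/(F+1)}$. ∎

## D Proof of Theorem 5 (Heavy tails)

In this section, $\lesssim$ hides constants depending only on $p$ and $\gamma$.

**The algorithm.** Let $\epsilon=(L\Delta\sigma^q/(nT))^{1/(q+2)}$ and $b_\star=(\sigma/\epsilon)^q/n$, so that $L\Delta b_\star/T=\epsilon^2$. Let $b$ be the largest power of two not exceeding $\max\{1,b_\star\}$, and put $M=nb$. Then
$$\sqrt{L\Delta b/T}\le\sqrt{L\Delta/T}+\epsilon,\qquad \sigma M^{-1/q}\le2\epsilon . \tag{7}$$
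If $2b>T$, return $x_0$. This suffices by (7), since $\|\nabla f(x_0)\|\le\sqrt{2L\Delta}\le2\sqrt{L\Delta b/T}$.

Otherwise run $K=\lfloor T/(2b)\rfloor\ge T/(4b)$ steps of $2b$ rounds. For $0\le\ell\le\lfloor\log_2M\rfloor$, set
$$\tau_\ell=\frac{8\sigma}\gamma\,2^{\ell/p},\qquad \sigma_\ell^2=\sigma^p(2\tau_\ell)^{2-p},\qquad \beta_\ell=\sigma2^{-\ell/q}.$$
In step $k$, broadcast $x_{k-1}$ and do the following.

1. Let $c_k$ be a medoid of the $M$ messages of the first $b$ rounds.
2. For each $\ell$, project the messages of the last $b$ rounds onto the ball with center $c_k$ and radius $\tau_\ell$. Feed them to copy $\ell$ of Algorithm 1, run with parameter $\sigma_\ell$. Call its output $y_{k,\ell}$.
3. Obtain $\hat g_k$ by applying the nested projections of Lemma 7 to $c_k$, with centers $y_{k,\ell}$ and radii $2\beta_\ell$.
4. Set $x_k=x_{k-1}-\eta\hat g_k/\|\hat g_k\|$, where $\eta=\sqrt{2\Delta/(LK)}$ and $0/0=0$.

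Return a uniformly random point among $x_0,\dots,x_{K-1}$. Write $\nabla_k=\nabla f(x_{k-1})$.

**The center.** Let $A$ be the average norm of the $M$ noise vectors in the first half of step $k$, before corruption. Lemma 6 gives
$$\|c_k-\nabla_k\|\le2\sigma/\gamma+E_k,\qquad E_k:=2(A-\sigma)_+/\gamma .$$
Split $A=A'+A''$, where $A'$ collects the norms that are at most $\sigma M^{1/p}$. The moment assumption gives $\mathbb EA'\le\sigma$, $\operatorname{Var}A'\le\sigma^2M^{-2/q}$ and $\mathbb EA''\le\sigma M^{-1/q}$, conditionally on the past. Hence $\mathbb EE_k\le4\sigma M^{-1/q}/\gamma$.

**The clipped gradients.** Condition on everything up to the middle of step $k$. Let $\Pi$ be the projection used in item 2 at level $\ell$. Let $g$ be an uncorrupted gradient, and put $\mu_{k,\ell}=\mathbb E\,\Pi g$. The variance of $\Pi g$ is at most
$$\mathbb E\|\Pi g-\Pi\nabla_k\|^2\le\mathbb E\min\{\|g-\nabla_k\|,2\tau_\ell\}^2\le\sigma_\ell^2 .$$

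For the bias, first suppose $\|c_k-\nabla_k\|\le\tau_\ell/2$. Then $\|\Pi g-g\|\le\|g-\nabla_k\|\,\mathbb 1\{\|g-\nabla_k\|>\tau_\ell/2\}$. So the bias is at most $\sigma^p(\tau_\ell/2)^{1-p}\le\beta_\ell$.

Otherwise $\|c_k-\nabla_k\|>\tau_\ell/2\ge4\sigma/\gamma$, which forces $\|c_k-\nabla_k\|\le2E_k$. The bias is then at most $\tau_\ell+\|c_k-\nabla_k\|\le6E_k$. In both cases,
$$\|\mu_{k,\ell}-\nabla_k\|\le\beta_\ell+6E_k .$$

**Combining the copies.** For every level $j$, Lemma 7 now gives
$$\|\hat g_k-\nabla_k\|\le4\Big(\beta_j+6E_k+\sum_{\ell\le j}\|y_{k,\ell}-\mu_{k,\ell}\|\Big). \tag{8}$$
Deleting rounds cannot increase the number of break-ins. So Theorem 2 applies to each copy, with $\mathcal F_{k-1}$ containing the first half of step $k$. Put $\rho=1/M+4\bar N/(nT)$. Theorem 2 and Cauchy–Schwarz give
$$\frac1K\sum_k\mathbb E\|y_{k,\ell}-\mu_{k,\ell}\|\le\sigma_\ell\sqrt{C\rho}\lesssim\sigma2^{\ell(1/p-1/2)}\sqrt\rho .$$

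We may assume $\bar N\le nT/2$, so that $1/M\le\rho\le3$. For the analysis only, choose $j=\lfloor\log_2\max\{1,1/\rho\}\rfloor$. This is one of the available levels, and $1/(2\rho)\le2^j\le3/\rho$. Since $p<2$, the bounds just obtained grow geometrically in $\ell$. Averaging (8) therefore yields
$$\frac1K\sum_k\mathbb E\|\hat g_k-\nabla_k\|\lesssim\sigma2^{-j/q}+\sigma M^{-1/q}+\sigma2^{j(1/p-1/2)}\sqrt\rho\lesssim\sigma\rho^{1/q}.$$

**Descent.** We have $\langle\nabla_k,\hat g_k/\|\hat g_k\|\rangle\ge\|\nabla_k\|-2\|\hat g_k-\nabla_k\|$. Smoothness then gives
$$f(x_k)\le f(x_{k-1})-\eta\|\nabla_k\|+2\eta\|\hat g_k-\nabla_k\|+L\eta^2/2 .$$
Summing over $k$,
$$\mathbb E\|\nabla f(\hat x)\|\lesssim\sqrt{\frac{L\Delta b}T}+\sigma M^{-1/q}+\sigma\Big(\frac{\bar N}{nT}\Big)^{1/q}.$$
Together with (7), this proves the theorem. ∎
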